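\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\hy}{\hat y}

\title{A Short Convergence Proof for First-Order Bilevel Optimization\\
with Multiple Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizing a non-truthful auction is a Stackelberg game in which $N$ followers
respond to the leader with a Nash equilibrium. Ho, Niu, Vitercik and Wang
recently showed that, for smooth and strongly monotone follower games, a fully
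first-order algorithm finds an $\bigO(\epsilon)$-stationary point with
$\tilde\bigO(N^2\epsilon^{-2})$ oracle calls. Their proof requires a detailed
local study of the equilibrium of an auxiliary game. In this work, we give a
short, self-contained proof that does not use this equilibrium. After rescaling,
gradient descent in the auxiliary game is a linear contraction plus a small
error, and one induction controls all of its iterates. The proof applies to the
same algorithm, drops the assumption on the leader's Hessian, and gives
$\tilde\bigO(N\epsilon^{-2})$ gradient evaluations.
\end{abstract}

\section{Introduction}

A seller who adjusts a non-truthful auction must anticipate how the bidders will
adjust in turn. The gradient of the revenue therefore involves the sensitivity
of a Nash equilibrium. Computing it requires a linear solve with $J^\top$, where
$J$ is the Jacobian of the bidders' game. With one follower, $J$ is symmetric,
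and the solve can be imitated by adding a small multiple of the leader's
objective to the follower's cost. With several followers, that perturbation
solves a system with $J$ instead of $J^\top$.

Ho, Niu, Vitercik and Wang~\cite{HNVW} overcome this with an auxiliary game whose
Jacobian is close to $J^\top$. Their main theorem \cite[Theorem~5.3]{HNVW} says
that the resulting algorithm finds an $\bigO(\epsilon)$-stationary point with
$\tilde\bigO(N^2\epsilon^{-2})$ first-order oracle calls. To prove it, they show
that the auxiliary game is locally strongly monotone, construct its local
equilibrium, expand the equilibrium equation, and compare two inverse matrices
\cite[Lemmas~F.1--F.4]{HNVW}. Two further stability estimates pass from exact
equilibria to computed points \cite[Lemmas~D.1 and~G.6]{HNVW}.

We work with the computed points from the start. Let $\hy$ be the computed
follower equilibrium and $\delta$ the size of the perturbation. In the variable
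$u=(y-\hy)/\delta$, each gradient step in the auxiliary game is close to a step
of a linear contraction whose fixed point solves the desired system. An
iteration that stays close to a contraction approaches a small neighborhood of
its fixed point, whether or not it is a contraction itself. So one pointwise
estimate on the auxiliary game is enough.

\paragraph{Main contributions.}
\textbf{First}, we prove the main theorem of~\cite{HNVW}
(Theorem~\ref{thm:main} below) without local monotonicity, the auxiliary
equilibrium, or the stability estimates. The six lemmas above are replaced by a
Taylor bound, a chain-rule computation and an induction.
\textbf{Second}, the Taylor errors of the players are proportional to the squared
lengths of orthogonal blocks, so they add up with no factor of $N$. As a result,
our step sizes, iteration counts and hypergradient error do not depend on $N$.
\textbf{Lastly}, Appendix~\ref{app:exact}, which the main proof does not use,
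recovers the intermediate result \cite[Theorem~5.2]{HNVW} on its whole parameter
range. Both results concern unconstrained followers. We do not revisit the
separate constrained extensions in~\cite{HNVW}.

\section{Related Works}

\paragraph{Stackelberg Games with Multiple Followers:}
Hypergradient methods that differentiate the followers' equilibrium conditions
appear in~\cite{WXPRT,Grontas}, and an earlier first-order method appears
in~\cite{NWZ}. The algorithm, potential function and estimator studied here are
due to~\cite{HNVW}, as is the observation that the auxiliary game linearizes to
$J^\top$. We know of no other proof of their theorem. They apply the
linearization at an equilibrium that must first be constructed. In contrast, we
apply it at every iterate.

\paragraph{Approximate Implicit Differentiation:}
Solving the transposed system by a linear iteration goes back at least to
recurrent backpropagation~\cite{Almeida,Pineda}; Grazzi et al.~\cite{Grazzi}
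give rates. Lemma~\ref{lem:basic} collects standard facts, following
\cite{FP} and \cite[Lemma~2.2]{GW}, and the final descent argument is also
standard. For one follower, Yang, Xiao and Ji~\cite{YXJ} run the linear iteration
with finite differences of gradients and project onto a ball to control the
error. The case $N=1$ of our Lemma~\ref{lem:diff} is the usual bound for such
differences; see \cite[Lemma~1]{YWL}. These methods maintain the linear iterate
explicitly. We show that the algorithm of~\cite{HNVW} maintains it implicitly
and needs no projection.

\paragraph{Perturbed Equilibrium Dynamics:}
The idea that weakly perturbed dynamics follow the backpropagation iteration step
by step comes from equilibrium propagation~\cite{SB,Ernoult}. Scurria et
al.~\cite{Scurria} treat asymmetric Jacobians by adding a correction built from
the antisymmetric part of the Jacobian. Wang and Ma~\cite{WM} obtain
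non-asymptotic rates by tracking scaled differences of perturbed and unperturbed
iterates, for responses defined by a single scalar function. Our proof applies
this viewpoint to general-sum games.

\section{The Stackelberg Game and Its Hypergradient}

The leader chooses $x\in\R^p$. Follower $j\in[N]$ chooses $y_j\in\R^{n_j}$ to
minimize a differentiable cost $g_j(x,y)$, where $y=(y_1,\dots,y_N)\in\R^n$.
Writing $y^*(x)$ for the followers' Nash equilibrium, the leader solves
\begin{equation}\label{eq:P}
  \min_x\; F(x):=f(x,y^*(x)). \tag{P1}
\end{equation}
In auction design, $x$ describes the mechanism, $y_j$ describes a bidding
strategy, and $-f$ is the revenue. A point $x$ is \emph{$\epsilon$-stationary} if
$\|\nabla F(x)\|\le\epsilon$. An oracle call returns the gradient of $f$ or of one
$g_j$ at one point.

Let $P_j$ be the orthogonal projection of $\R^n$ onto the coordinates of
follower~$j$. Then
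\begin{equation}\label{eq:blocks}
  \sum_j P_jh=h,\qquad \sum_j\|P_jh\|^2=\|h\|^2 .
\end{equation}

\begin{definition}[Gradient operator]
Let $V(x,y):=\sum_jP_j\nabla_yg_j(x,y)$. Its Jacobian is $V'=[\,V_x\;\;J\,]$,
where $V_x=\partial V/\partial x$ and $J=\partial V/\partial y$.
\end{definition}

\paragraph{Assumptions and conventions:}
We use Assumptions 3.4 and 3.5 of~\cite{HNVW}, omitting the condition on the
Hessian of $f$. All five constants below are positive.

\begin{assumption}[Lower-level game]\label{as:lower}
$V$ is $C$-Lipschitz and $V'$ is $S$-Lipschitz in $(x,y)$. Moreover,
$\langle V(x,y)-V(x,y'),y-y'\rangle\ge\mu\|y-y'\|^2$ for all $x,y,y'$.
\end{assumption}

\begin{assumption}[Upper-level objective]\label{as:upper}
$f$ is $L_f$-Lipschitz and $\nabla f$ is $C_f$-Lipschitz in $(x,y)$.
\end{assumption}

As in~\cite{HNVW}, the leader takes unprojected steps, so $x$ ranges over
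$\R^p$, and $F$ is bounded below. The lower bound is used in
\cite[Lemma~D.2]{HNVW} and cannot be dropped, as $f(x,y)=x_1$ shows.
Unless we say otherwise, $\bigO(\cdot)$ hides only constants that depend on
$\mu,C,S,L_f,C_f$. Set
\[
  \alpha:=\mu/C^2,\qquad \rho:=1-\alpha\mu/2\in[\tfrac12,1),\qquad r:=L_f/\mu .
\]

\paragraph{Hypergradient:}
At any point $(x,y)$, equilibrium or not, define
\[
  u^*:=-J^{-\top}\nabla_yf,\qquad H:=\nabla_xf+V_x^\top u^* .
\]

\begin{lemma}[Standard facts]\label{lem:basic}
The maps $y\mapsto y-\alpha V(x,y)$ and $u\mapsto u-\alpha J^\top u$ are
$\rho$-contractions, and $\|u^*\|\le r$ everywhere. The equilibrium $y^*(x)$
exists and is unique, and $\nabla F(x)=H(x,y^*(x))$. Both $H$ and $\nabla F$ are
bounded and Lipschitz, with constants $\bigO(1)$.
\end{lemma}

\begin{proof}
Assumption~\ref{as:lower} gives $\|V'\|\le C$ and
$\langle Ju,u\rangle\ge\mu\|u\|^2$. Hence $\|J^{-1}\|\le1/\mu$ and
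$\|u^*\|\le r$. Both $V(x,\cdot)$ and $u\mapsto J^\top u$ are $\mu$-strongly
monotone and $C$-Lipschitz, and any such map $W$ satisfies
\[
  \|a-b-\alpha(W(a)-W(b))\|^2\le(1-2\alpha\mu+\alpha^2C^2)\|a-b\|^2
  \le\rho^2\|a-b\|^2 .
\]
By Banach's theorem, $V(x,\cdot)$ has exactly one zero. Since each $g_j$ is
convex in $y_j$, the zeros are the Nash equilibria. The implicit function theorem
gives $dy^*/dx=-J^{-1}V_x$. So $y^*$ is $(C/\mu)$-Lipschitz and
$\nabla F(x)=H(x,y^*(x))$. Finally, $\nabla f$, $V_x$ and $J^{-1}$ are bounded
and Lipschitz, the last because $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Sums and
products preserve this property, so it holds for $H$, and then for $\nabla F$.
\end{proof}

Fix a Lipschitz constant $C_F>0$ for $\nabla F$ that depends only on the five
constants.

\section{Follower Games with Symmetric Jacobian}

Fix $x$, a base point $\hy\in\R^n$, and $\delta>0$. From now on, $J$, $V_x$ and
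$u^*$ without arguments are evaluated at $(x,\hy)$. Given a second point $y$, the
algorithm of~\cite{HNVW} estimates $V_x^\top u^*$ by
\[
  v_\delta(y):=\frac1\delta\sum_j
  \big[\nabla_xg_j\big(x,\hy+P_j(y-\hy)\big)-\nabla_xg_j(x,\hy)\big].
\]
The next lemma needs no symmetry. Its $x$-component controls this estimator, and
its $y$-component will control the auxiliary game. Up to sign, the sum in it is
the gradient, at fixed $h$, of the Nikaido--Isoda function~\cite{NI} of the pair
$(y,y+h)$.

\begin{lemma}[Unilateral differences]\label{lem:diff}
For all $x,y,h$, with $\nabla$ the gradient in $(x,y)$,
\[
  \Big\|\sum_j\big[\nabla g_j(x,y+P_jh)-\nabla g_j(x,y)\big]-V'(x,y)^\top h\Big\|
  \le\frac S2\|h\|^2 .
\]
\end{lemma}

\begin{proof}
Only follower $j$ moves along $P_jh$, so
$g_j(x,y+P_jh)-g_j(x,y)=\int_0^1\langle V(x,y+sP_jh),P_jh\rangle\,ds$.
Since $V$ is $C^1$, we may differentiate in $(x,y)$ with $h$ fixed:
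\begin{equation}\label{eq:integral}
  \nabla g_j(x,y+P_jh)-\nabla g_j(x,y)=\int_0^1V'(x,y+sP_jh)^\top P_jh\,ds .
\end{equation}
The right side is within $\frac S2\|P_jh\|^2$ of $V'(x,y)^\top P_jh$. Sum over
$j$ and use~\eqref{eq:blocks}.
\end{proof}

Taking the $x$-component with $y=\hy$ and $h=\delta u$ gives
\begin{equation}\label{eq:readout}
  \|v_\delta(\hy+\delta u)-V_x^\top u\|\le\tfrac S2\,\delta\|u\|^2 .
\end{equation}
The task is therefore to find a point $\hy+\delta u$ with $u$ close to $u^*$. By
the definition of $u^*$, we also have
\begin{equation}\label{eq:f}
  \|\nabla_yf(x,\hy+\delta u)+J^\top u^*\|\le C_f\,\delta\|u\| .
\end{equation}

When $J(x,y^*(x))$ is symmetric, the algorithm uses the game with costs
$g_j+\delta f$. Its gradient operator is
$V_\delta(y):=V(x,y)+\delta\nabla_yf(x,y)$.

\begin{lemma}[Linearization, symmetric case]\label{lem:sym}
Suppose that $J(x,y^*(x))$ is symmetric, $\delta<1$, and
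$\|\hy-y^*(x)\|\le\delta^2$. Then, for $\|u\|\le2r$,
\[
  \big\|\delta^{-1}V_\delta(\hy+\delta u)-J^\top(u-u^*)\big\|=\bigO(\delta).
\]
\end{lemma}

\begin{proof}
Comparing with $y^*(x)$ gives $\|V(x,\hy)\|\le C\delta^2$ and
$\|J-J^\top\|\le2S\delta^2$. By Taylor's theorem,
$V(x,\hy+\delta u)=V(x,\hy)+\delta Ju+\bigO(\delta^2)
=\delta J^\top u+\bigO(\delta^2)$. Now use~\eqref{eq:f}.
\end{proof}

\section{Follower Games with Asymmetric Jacobian}

\subsection{Finite difference approximation along the iterates}

For a general Jacobian, the algorithm uses the following game, centered at the
computed point $\hy$.

\begin{definition}[Potential and auxiliary game~\cite{HNVW}]
For $0<\epsilon<1$, let
\[
  \phi_\epsilon(y):=\frac1\epsilon\sum_j
  \big[g_j\big(x,y+\epsilon P_j(y-\hy)\big)-g_j(x,y)\big].
\]
The auxiliary game has costs $\phi_\epsilon-g_j+\delta f$. Its gradient operator
is $\bar V(y):=\nabla\phi_\epsilon(y)-V(x,y)+\delta\nabla_yf(x,y)$.
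\end{definition}

\begin{lemma}[Linearization, general case]\label{lem:asym}
For all $\hy$ and $u$,
\[
  \big\|\delta^{-1}\bar V(\hy+\delta u)-J^\top(u-u^*)\big\|
  \le(C\epsilon+C_f\delta)\|u\|+2S\delta\|u\|^2 .
\]
\end{lemma}

\begin{proof}
Put $h=\delta u$, $y=\hy+h$, and
$\Delta_j=\nabla_yg_j(x,y+\epsilon P_jh)-\nabla_yg_j(x,y)$. The map
$y\mapsto y+\epsilon P_j(y-\hy)$ has Jacobian $I+\epsilon P_j$, so the chain rule
gives
\begin{equation}\label{eq:Vbar}
  \bar V(y)=\frac1\epsilon\sum_j\Delta_j+\sum_jP_j\Delta_j+\delta\nabla_yf(x,y).
\end{equation}
By Lemma~\ref{lem:diff} applied to $\epsilon h$, the first term is within
$\frac S2\epsilon\|h\|^2$ of $J(x,y)^\top h$, and hence within $2S\|h\|^2$ of
$J^\top h$. The vectors $P_j\Delta_j=P_j[V(x,y+\epsilon P_jh)-V(x,y)]$ are
orthogonal and have norms at most $C\epsilon\|P_jh\|$. So the second term has
norm at most $C\epsilon\|h\|$. Use~\eqref{eq:f} for the third term and divide
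by~$\delta$.
\end{proof}

The two cases can now be treated together. Let $Q:=V_\delta$ if $J(x,y^*(x))$ is
symmetric, and $Q:=\bar V$ otherwise. (Everything below also holds if one always
takes $Q=\bar V$.) By Lemmas~\ref{lem:sym} and~\ref{lem:asym}, there is a constant
$M=\bigO(1)$ such that, whenever $\delta,\epsilon\in(0,1)$ and
$\|\hy-y^*(x)\|\le\delta^2$,
\begin{equation}\label{eq:key}
  \big\|\delta^{-1}Q(\hy+\delta u)-J^\top(u-u^*)\big\|\le M(\delta+\epsilon)
  \qquad\text{for all }\|u\|\le2r .
\end{equation}

\begin{theorem}[Hypergradient approximation]\label{thm:grad}
Let $\delta,\epsilon\in(0,1)$ satisfy $M(\delta+\epsilon)\le L_f/2$, and let
$\|\hy-y^*(x)\|\le\delta^2$. Set $y^0=\hy$ and $y^{k+1}=y^k-\alpha Q(y^k)$. Then,
for every $K\ge0$,
\[
  \big\|\nabla_xf(x,\hy)+v_\delta(y^K)-\nabla F(x)\big\|
  =\bigO(\delta+\epsilon+\rho^K).
\]
\end{theorem}

\begin{proof}
Write $y^k=\hy+\delta u_k$ and $e_k=\|u_k-u^*\|$, so that $e_0=\|u^*\|\le r$.
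Suppose that $e_k\le r$. Then $\|u_k\|\le2r$, and~\eqref{eq:key} shows that
$u_{k+1}-u^*$ is within $\alpha M(\delta+\epsilon)$ of
$(I-\alpha J^\top)(u_k-u^*)$. By Lemma~\ref{lem:basic},
\[
  e_{k+1}\le\rho\,e_k+\alpha M(\delta+\epsilon)\le\rho r+\alpha\mu r/2=r .
\]
By induction these inequalities hold for all $k$. Summing the geometric series
gives $e_K\le\rho^Kr+2M(\delta+\epsilon)/\mu$. By~\eqref{eq:readout},
\[
  \nabla_xf(x,\hy)+v_\delta(y^K)
  =\nabla_xf(x,\hy)+V_x^\top u_K+\bigO(\delta)
  =H(x,\hy)+\bigO(\delta+e_K).
\]
Finally, $H(x,\hy)=\nabla F(x)+\bigO(\delta^2)$ by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Convergence of the first-order algorithm}

Algorithm~\ref{alg} is \cite[Algorithm~1]{HNVW}. The pseudocode there leaves the
game solver and the returned index open. Its analysis uses gradient descent,
started at $\hy$ for the auxiliary game, and bounds the best iterate. We make
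these choices explicit.

\begin{algorithm}[h]
\caption{The algorithm of~\cite{HNVW}, with gradient descent as the game solver}
\label{alg}
\textbf{input:} initial points $x_0,y_0$; parameters $\delta,\epsilon$; step size
$\eta$; iteration counts $K,T$.
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
  \State Starting at $y_t$, repeat $y\gets y-\alpha V(x_t,y)$ until
         $\|V(x_t,y)\|\le\mu\delta^2$. Call the result $\hy$.\label{line:solve}
  \State Form $Q$ at $(x_t,\hy)$. Starting at $\hy$, take $K$ steps
         $y\gets y-\alpha Q(y)$. Call the result $\hy_\delta$.
  \State $d_t\gets\nabla_xf(x_t,\hy)+v_\delta(\hy_\delta)$
  \State $y_{t+1}\gets\hy$ and $x_{t+1}\gets x_t-\eta d_t$
\EndFor
\State \Return the $x_t$ with the smallest $\|d_t\|$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence]\label{thm:main}
Suppose that Problem~\eqref{eq:P} satisfies Assumptions~\ref{as:lower}
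and~\ref{as:upper}. Choose
\[
  0<\delta\le\epsilon\le\min\Big\{\frac12,\frac{L_f}{4M}\Big\},\qquad
  \eta=\frac1{C_F},\qquad T=\lceil\epsilon^{-2}\rceil,\qquad
  K=\lceil\log_\rho(\delta^2)\rceil .
\]
Then Algorithm~\ref{alg} returns an $\bigO(\epsilon)$-stationary point of $F$
after $\bigO(N\epsilon^{-2}\log(1/\delta))$ oracle calls. Here the constants may
also depend on $F(x_0)-\inf F$ and $\|V(x_0,y_0)\|$. For $\delta=\epsilon$, or for
$\delta=\epsilon/(2N)$ as in~\cite{HNVW}, the number of calls is
$\tilde\bigO(N\epsilon^{-2})$.
\end{theorem}

\begin{proof}
\emph{Stationarity.} By strong monotonicity, the test in line~\ref{line:solve}
ensures $\|\hy-y^*(x_t)\|\le\delta^2$. Theorem~\ref{thm:grad} then gives
$\|d_t-\nabla F(x_t)\|=\bigO(\epsilon)$ for every $t$. Since $\nabla F$ is
$(1/\eta)$-Lipschitz,
\[
  F(x_{t+1})-F(x_t)
  \le-\eta\langle\nabla F(x_t),d_t\rangle+\frac\eta2\|d_t\|^2
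  =-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\|d_t-\nabla F(x_t)\|^2 .
\]
Summing over $t$ yields
\[
  \min_{t<T}\|\nabla F(x_t)\|^2
  \le\frac{2C_F\,(F(x_0)-\inf F)}{T}+\bigO(\epsilon^2)=\bigO(\epsilon^2).
\]
So the smallest $\|d_t\|$ is $\bigO(\epsilon)$, and the returned point is
$\bigO(\epsilon)$-stationary.

\emph{Oracle calls.} After $k$ steps of line~\ref{line:solve}, the contraction in
Lemma~\ref{lem:basic} gives
\[
  \|V(x_t,y)\|\le C\rho^k\|y_t-y^*(x_t)\|\le(C/\mu)\,\rho^k\|V(x_t,y_t)\| .
\]
For $t\ge1$ we have $\|V(x_t,y_t)\|\le\mu\delta^2+C\eta\|d_{t-1}\|=\bigO(1)$,
because $\nabla F$ is bounded. Thus both inner loops take
$\bigO(\log(1/\delta))$ steps. Each of $V$, $V_\delta$ and $d_t$ costs at most
$2N+1$ calls, and by~\eqref{eq:Vbar} so does $\bar V$. Multiplying by $T$
completes the proof.
\end{proof}

The count is smaller than that of~\cite{HNVW} by a factor of $N$ only because all
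followers share the gradients in~\eqref{eq:Vbar}. If each block
$\nabla_{y_i}g_j$ is charged as a separate call, the count becomes their
$\tilde\bigO(N^2\epsilon^{-2})$.

\begin{remark}[Other solvers]
The same estimate covers a solver that returns a nearby zero of $Q$. The
induction in Theorem~\ref{thm:grad} shows that the update maps the ball
$\|u-u^*\|\le r$ into itself. The update is continuous by~\eqref{eq:integral}, so
by Brouwer's theorem $Q(\hy+\delta u)=0$ for some $u$ in this ball. For any such
$u$, \eqref{eq:key} gives $\mu\|u-u^*\|\le M(\delta+\epsilon)$. The last step of
that proof then gives a hypergradient error of $\bigO(\delta+\epsilon)$ at every
point within $\delta^2$ of $\hy+\delta u$.
\end{remark}

\section{Conclusion}

Up to a small error, gradient descent in the auxiliary game of~\cite{HNVW} is the
classical linear iteration for $J^\top u=-\nabla_yf$. The contraction needed for
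convergence therefore comes from the original game, and the auxiliary game enters
only through a Taylor estimate. This gives a short proof of the convergence
theorem, with iteration counts independent of the number of followers.

\begin{thebibliography}{99}

\bibitem{Almeida}
L.~B. Almeida.
A learning rule for asynchronous perceptrons with feedback in a combinatorial
environment.
In \emph{IEEE First International Conference on Neural Networks}, 1987.

\bibitem{Ernoult}
M.~Ernoult, J.~Grollier, D.~Querlioz, Y.~Bengio, and B.~Scellier.
Updates of equilibrium prop match gradients of backprop through time in an RNN
with static input. arXiv:1905.13633, 2019.

\bibitem{FP}
F.~Facchinei and J.-S. Pang.
\emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}.
Springer, 2003.

\bibitem{GW}
S.~Ghadimi and M.~Wang.
Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

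\bibitem{Grazzi}
R.~Grazzi, L.~Franceschi, M.~Pontil, and S.~Salzo.
On the iteration complexity of hypergradient computation. arXiv:2006.16218, 2020.

\bibitem{Grontas}
P.~D. Grontas, G.~Belgioioso, C.~Cenedese, M.~Fochesato, J.~Lygeros, and
F.~D\"orfler.
BIG Hype: Best intervention in games via distributed hypergradient descent.
arXiv:2303.01101, 2023.

\bibitem{HNVW}
S.-H. Ho, A.~Niu, E.~Vitercik, and K.~Wang.
First-order bilevel optimization for non-truthful auction design.
arXiv:2610.40403, 2026.

\bibitem{NI}
H.~Nikaido and K.~Isoda.
Note on non-cooperative convex games.
\emph{Pacific Journal of Mathematics}, 5:807--815, 1955.

\bibitem{NWZ}
A.~Niu, K.~Wang, and J.~Ziani.
Finding a multiple follower Stackelberg equilibrium: A fully first-order method.
arXiv:2509.08161, 2025.

\bibitem{Pineda}
F.~J. Pineda.
Generalization of back-propagation to recurrent neural networks.
\emph{Physical Review Letters}, 59:2229--2232, 1987.

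\bibitem{SB}
B.~Scellier and Y.~Bengio.
Equivalence of equilibrium propagation and recurrent backpropagation.
arXiv:1711.08416, 2017.

\bibitem{Scurria}
A.~E. Scurria, D.~Vanden Abeele, B.~M. Mognetti, and S.~Massar.
Equilibrium propagation for non-conservative systems. arXiv:2602.03670, 2026.

\bibitem{WXPRT}
K.~Wang, L.~Xu, A.~Perrault, M.~K. Reiter, and M.~Tambe.
Coordinating followers to reach better equilibria: End-to-end gradient descent
for Stackelberg games. arXiv:2106.03278, 2021.

\bibitem{WM}
X.~Wang and S.~Ma.
Fully first-order optimization for implicit multilevel compositions via recursive
perturbations. arXiv:2610.25670, 2026.

\bibitem{YXJ}
Y.~Yang, P.~Xiao, and K.~Ji.
Achieving $\bigO(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic
bilevel optimization. arXiv:2312.03807, 2023.

\bibitem{YWL}
J.~Ying, G.~Wu, and Y.~Liao.
Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp
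$\kappa^4$ scaling and tight step sizes. arXiv:2612.27908, 2026.

\end{thebibliography}

\appendix
\section{The Exact Equilibrium of the Auxiliary Game}\label{app:exact}

This appendix is not needed for Theorem~\ref{thm:main}. Since
$(N+1)(2+\sqrt N)\ge6\sqrt N$, the case $\hy=y^*(x)$ of the next theorem contains
\cite[Theorem~5.2]{HNVW}, with $\sqrt N$ in place of $N$ in the error.

\begin{theorem}[Local monotonicity and exact-equilibrium error]
Let $0<\epsilon<1$, and let $\delta,R>0$ satisfy
$\theta:=6S\sqrt N R+\delta C_f<\mu$. Put $\bar\mu:=(1+\epsilon)\mu-\theta$. On
the closed ball $B$ of radius $R$ about $\hy$, the operator $\bar V$ is
$\bar\mu$-strongly monotone and $3C$-Lipschitz. If also $\delta<\bar\mu R/L_f$,
then $\bar V$ has a unique zero $\bar y$ in $B$. It is a local Nash equilibrium of
the auxiliary game, and
\[
  \|v_\delta(\bar y)-V_x^\top u^*\|
  =\bigO\big(\sqrt N\,\delta/\bar\mu^2+\epsilon\big).
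\]
\end{theorem}

\begin{proof}
\emph{Monotonicity.} By~\eqref{eq:integral} and~\eqref{eq:Vbar},
$\bar V(y)=A(y)(y-\hy)+\delta\nabla_yf(x,y)$, where
\[
  A(y):=\sum_j(I+\epsilon P_j)\int_0^1
  J\big(x,y+s\epsilon P_j(y-\hy)\big)^\top P_j\,ds .
\]
We have $\|I+\epsilon P_j\|\le2$, $\int_0^1(1+s\epsilon)\,ds\le\frac32$, and
$\sum_j\|P_jh\|\le\sqrt N\|h\|$. Hence $A$ is $3S\sqrt N$-Lipschitz. The matrix
$A(\hy)=J^\top+\epsilon\sum_jP_jJ^\top P_j$ has norm at most $2C$ and satisfies
$\langle A(\hy)h,h\rangle\ge(1+\epsilon)\mu\|h\|^2$. For $y,y'\in B$,
\begin{align*}
  \bar V(y)-\bar V(y')-A(\hy)(y-y')
  ={}&[A(y)-A(\hy)](y-y')+[A(y)-A(y')](y'-\hy)\\
     &+\delta[\nabla_yf(x,y)-\nabla_yf(x,y')] .
\end{align*}
The right side has norm at most $\theta\|y-y'\|$. Since $\theta<\mu\le C$, both
claims about $\bar V$ on $B$ follow.

\emph{Equilibrium.} Let $\Pi_B$ be the projection onto $B$. By the computation in
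Lemma~\ref{lem:basic}, the map $y\mapsto\Pi_B(y-\bar\mu(3C)^{-2}\bar V(y))$ is a
contraction of $B$. Its fixed point $\bar y$ satisfies
$\langle\bar V(\bar y),\bar y-\hy\rangle\le0$. Since
$\|\bar V(\hy)\|\le\delta L_f$, strong monotonicity gives
$\|\bar y-\hy\|\le\delta L_f/\bar\mu<R$. So $\bar y$ is interior and
$\bar V(\bar y)=0$. Strong monotonicity makes this zero unique in $B$. It also
makes each auxiliary cost convex in its owner's variable on $B$, so no follower
gains by deviating within $B$.

\emph{Error.} Write $\bar y=\hy+\delta u$. The distance bound and the equation
$A(\hy)u=-\nabla_yf(x,\bar y)-[A(\bar y)-A(\hy)]u$ give, respectively,
\[
  \|u\|\le L_f/\bar\mu,\qquad \mu\|u\|\le L_f+3S\sqrt N\,\delta\|u\|^2 .
\]
Together these imply $\epsilon\|u\|=\bigO(\epsilon+\sqrt N\delta/\bar\mu^2)$.
Lemma~\ref{lem:asym} and $\bar\mu\le2\mu$ now give
\[
  \mu\|u-u^*\|\le\|J^\top(u-u^*)\|
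  \le(C\epsilon+C_f\delta)\|u\|+2S\delta\|u\|^2
  =\bigO\big(\sqrt N\,\delta/\bar\mu^2+\epsilon\big).
\]
The result follows from~\eqref{eq:readout} and $\|V_x\|\le C$.
\end{proof}

\end{document}
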